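# Delimiting the Scope of Exact Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Necessary Conditions for Conic Reformulation of Uncertain Conic Constraints

**Abstract.** We study when the robust counterpart of a conic constraint, with all coefficients treated as variables, has an exact finite reformulation by semidefinite, exponential and power cones. For sets representable by these cones, a reformulation is known to exist when the uncertainty set is a polytope, when the constraint cone is polyhedral, and when both are ellipsoidal. We prove a converse up to absolute constants, valid for all pairs of convex sets. If a reformulation of any size exists, then the extreme points of the uncertainty set, or of a base of the dual cone, form a set of dimension at most four, or else both sets are quadratic up to a bounded number of scalar multipliers.

For classes of problems closed under direct products we obtain an exact dichotomy: reformulations exist throughout the class if and only if all its uncertainty sets are polytopes or all its constraints are polyhedral.

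## 1. Introduction

This paper asks how far the exact reformulations of Robust Optimization (RO) can be extended. We begin by recalling those which are available.

*Uncertain conic constraints.* The basic object of RO is the semi-infinite inclusion

$$\omega+\Omega\zeta\in K\qquad\forall\zeta\in U, \tag{1}$$

where

- $U$ is a nonempty compact convex *uncertainty set*,
- $K$ is a closed convex cone,
- the vector $\omega$ and the matrix $\Omega$ are the variables.

In applications $\omega,\Omega$ are affine functions of the decisions, and a description of the solution set of (1) serves all such applications at once.

Ben-Tal, Boyd and Nemirovski [2] reduce their Comprehensive Robust Counterpart to inclusions of this type, with $U$ a direct product of blocks, together with bounds on sensitivities. In [2, Section 3.3.1] they sum up the experience of the field: leaving aside a few special cases, (1) can be reformulated tractably in only two situations.

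**A.** $U$ is a polytope given by its vertices.

**B.** $K$ is polyhedral and is given by linear inequalities.

The best known special case belongs to the circle of the S-Lemma.

**S.** $U$ is an ellipsoid and $K$ is a Lorentz cone (Hildebrand [15]).

That summary is empirical. It leaves open whether some other large family of sets has an S-Lemma of its own.

*Earlier work.* Many particular robust counterparts are NP-hard [3, 4]. Such results concern specific families of sets and do not exclude reformulations of large size. Scheiderer [19] found the first convex semialgebraic sets without semidefinite representations, by showing that a representation forces certain functions to be local sums of squares. Fawzi [12] treated separable quantum states, which amounts to (1) for two Hermitian semidefinite cones. Bodirsky, Kummer and Thom [6] treated copositive matrices; see also [20] for obstructions arising in Control. The non-representability results [6, 12, 19] concern explicit algebraic sets. A theorem on *arbitrary* pairs of cones, answering a different question, is that of Aubrun et al. [1]: the minimal and maximal tensor products agree only when one cone is simplicial.

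*The goal* of this paper is to prove converses to A, B and S for arbitrary convex sets. By a *reformulation* we mean an exact finite description, with auxiliary variables, by semidefinite cones and three-dimensional cones such as the exponential and power ones (Definition 1). Its size is not restricted. Let $V$ be a compact base of the cone dual to $K$, and let $\delta(\cdot)$ denote the dimension of the set of extreme points. Thus A means $\delta(U)=0$, and B means $\delta(V)=0$. We prove the following.

**I.** (Theorem 1.) If (1) has a reformulation, then $\delta(U)\le4$, or $\delta(V)\le 4$, or both $U$ and $V$ are quadratic up to boundedly many multipliers. The last property means that the maximizer of a generic linear form $\langle\xi,\cdot\rangle$ over the set is $a_\theta+B_\theta\xi$, where $\theta$ runs through a set whose dimension is bounded by an absolute constant. For a Euclidean ball the maximizer is $\theta\xi$, with a scalar $\theta$.

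**II.** (Theorem 2.) If $\delta(V)\ge2$ and $U$ is a direct product of blocks, at least 100 of which are not polytopes, then (1) has no reformulation. Consequently, for classes of representable sets closed under direct products, A and B are the only possibilities (Corollary 1).

**III.** (Theorem 3.) A cone $K$ admits reformulations for all representable $U$ if and only if it is polyhedral. A set $U$ admits them for all representable $K$ if and only if it is a polytope.

The conditions in I are necessary; we do not claim that they are sufficient. All three results concern cones $K$ and exact reformulations. They say nothing about approximations, about algorithms which bypass reformulation, or about special choices of $\omega,\Omega$.

The passage from a representation to sums of squares is Scheiderer's idea [19], which we use in the factorization form of [12, 14] and extend to three-dimensional cones. Our main task is to find a function which is not a sum of squares when nothing is known about $U$ and $V$. We obtain it from the third derivative of the support function.

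Section 2 fixes the notions just mentioned. Section 3 develops the obstruction and proves I. In Section 4 we apply the same tools to obtain II and III.

## 2. Conic reformulations of an uncertain conic constraint

### *2.1. The setup*

*2.1.1. Bi-affine functions.* We assume that $K$ has a nonempty interior and is not the entire space. In suitable coordinates, then,

$$K=\{(t,v):h_V(v)\le t\},\qquad h_V(v)=\max_{\eta\in V}\langle v,\eta\rangle,$$

for a nonempty compact convex set $V$. Hence the solution set of (1) can be identified with the cone

$$\mathcal P(U,V)=\{F:\ F(\zeta,\eta)\text{ is bi-affine},\ F\ge0\text{ on }U\times V\}.$$

The roles of $U$ and $V$ are now symmetric. Throughout, these letters denote nonempty compact convex sets.

*2.1.2. Representable sets.* "Definable" means definable in the o-minimal structure $\mathbf R_{\rm an,exp}$. This covers all sets given by first-order formulas in polynomials, exponentials and real powers. We use the following standard facts [10, 11].

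- A definable family of nonempty sets has a definable selection.
- A definable set is a finite union of analytic manifolds. A definable map on an open set is analytic on a dense open definable subset.
- Dimension is preserved by closure, does not increase under definable maps, and can be counted fiberwise. Sets of dimension zero are finite. The image of a definable analytic map has dimension equal to the maximal rank of the map.

**Definition 1.** *An* admissible cone *is a finite direct product of positive semidefinite cones and definable closed pointed convex cones with nonempty interior in $\mathbf R^3$. A set $X$ is* representable *if*

$$X=\{x:\ \exists u:\ \mathcal A(x,u)\in\mathcal K\}$$

*for an affine map $\mathcal A$ with real coefficients and an admissible cone $\mathcal K$.*

This includes linear, conic quadratic, semidefinite, exponential-cone and power-cone representations. Representable sets are definable. Affine images, affine preimages and finite intersections preserve representability.

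*2.1.3. Three invariants.* The *slice rank* of a real cubic form is the least codimension of a linear subspace on which it vanishes.

**Definition 2.** *Let $U\subset\mathbf R^n$ be definable.*

1. *$\delta(U)$ is the dimension of the set of extreme points of $U$.*
2. *The* cubic rank *$\rho(U)$ is the largest slice rank of $D^3h_U(\xi)$ over the points $\xi$ near which $h_U$ is of class $C^3$.*
3. *The* number of multipliers *$\mu(U)$ is the least dimension of a definable set $\Theta$ of pairs $(a,B)$, with $B$ symmetric, such that for every $\xi$ in a dense open subset of $\mathbf R^n$*
$$\nabla h_U(\xi)=a+B\xi\quad\text{for some }(a,B)\in\Theta .$$

Here $\nabla h_U(\xi)$ is the worst-case scenario for the linear form $\xi$. We have $\delta(U)=0$ exactly for polytopes. An intersection of $r$ ellipsoids with a common interior point has $\mu\le r$: once the $r$ Lagrange multipliers are fixed, the optimality conditions make the maximizer affine in $\xi$. This explains the name.

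The cubic rank is related to the Pick form of affine differential geometry, whose vanishing characterizes quadrics [17]. Since Grassmannians are compact, "slice rank at most $s$" is a closed condition. To bound $\rho(U)$ it therefore suffices to consider a dense set of points $\xi$.

### *2.2. Duality*

Let $X$ be nonempty and representable. Replace $\mathcal K$ by its smallest face containing all feasible values of $\mathcal A$, and restrict $(x,u)$ to the affine subspace $\mathcal S$ which is mapped into the span of this face. The face is isomorphic to an admissible cone, and the representation becomes strictly feasible. By conic duality, an affine function $\ell$ is nonnegative on $X$ if and only if

$$\ell(x)=\lambda_0+\langle\lambda,\mathcal A(x,u)\rangle\ \ \forall(x,u)\in\mathcal S\qquad\text{for some }\lambda_0\ge0,\ \lambda\in\mathcal K^*. \tag{2}$$

The dual of an admissible cone is admissible. Hence the cone $X^+$ of affine functions nonnegative on $X$ is representable. Applying this twice, we see that a nonempty closed convex set $X$ is representable if and only if $X^+$ is.

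**Proposition 1.** (i) *If $\mathcal P(U,V)$ is representable, then so are $U$, $V$, and $\mathcal P(U',V)$ for every affine image $U'$ of $U$.*

(ii) *If one of $U,V$ is a polytope and the other is representable, then $\mathcal P(U,V)$ is representable.*

*Proof.* The cones $U^+$, $V^+$ and $\mathcal P(U',V)$ are linear preimages of $\mathcal P(U,V)$, which gives (i). If $U$ has vertices $\zeta_i$, then $\mathcal P(U,V)=\{F:F(\zeta_i,\cdot)\in V^+\ \forall i\}$, which gives (ii). □

Part (ii) restates A and B. By part (i), we may assume that $U$ and $V$ are definable whenever we prove non-representability.

## 3. Processing a conic reformulation

We write SOS for "a sum of squares of polynomials". The SOS polynomials of bounded degree form a closed cone. We need two classical polynomials which are nonnegative but not SOS, those of Choi–Lam and of Motzkin [8, 18]:

$$\begin{aligned}
\mathrm{CL}(y,t)&=t^4+y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2-4y_1y_2y_3t,\\
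\mathrm{Mo}(z)&=z_1^4z_2^2+z_1^2z_2^4-3z_1^2z_2^2+1 .
\end{aligned}$$

The Euclidean norm is denoted by $|\cdot|$.

### *3.1. From cones to sums of squares*

Call a family $\mathcal G$ of smooth functions on a closed ball $\mathcal B$ *tame* if for every $d$ there is $M_d$ such that

$$\|g\|_{C^d(\mathcal B)}\le M_d\|g\|_{L^2(\mathcal B)}\qquad\forall g\in\mathcal G.$$

Finite-dimensional spaces are tame. So is the set of scalar multiples of a $C^\infty$-compact family not containing the zero function. Finite unions of tame families are tame.

**Proposition 2.** *Let $\mathcal P(U,V)$ be representable, and let $p\mapsto(\zeta(p),\eta(p))\in U\times V$ be a definable map on an open set $O$. Every point of a dense open subset of $O$ is the center of a ball $\mathcal B$ carrying a tame family $\mathcal G$ with the following property: for all $F\in\mathcal P(U,V)$, the function $F(\zeta(p),\eta(p))$ on $\mathcal B$ is a finite sum of squares of members of $\mathcal G$.*

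*Proof.* Apply (2) to the linear function $F\mapsto F(\zeta(p),\eta(p))$, and select the multipliers definably in $p$. Regarding $\lambda_0$ as one more $1\times1$ block, we get

$$F(\zeta(p),\eta(p))=\sum_j\langle\lambda_j(p),Z_j\rangle .$$

Here $Z_j$ belongs to the $j$-th factor $\mathcal K_j$ and depends only on $F$, while $\lambda_j(p)\in\mathcal K_j^*$ depends only on $p$. It suffices to treat each term on all small balls around a generic point.

If $\mathcal K_j$ is a semidefinite cone, the term is the sum of the squared entries of $Z_j^{1/2}\lambda_j(p)^{1/2}$. These lie in the span of the entries of $\lambda_j(\cdot)^{1/2}$, which are analytic near a generic point.

Now let $\mathcal K_j\subset\mathbf R^3$, and view $\mathcal K_j^*$ as the cone over a planar convex body $\Delta$. Decompose $\lambda_j(p)$ definably along three extreme rays. The term becomes a sum of three functions $m(p)\,\ell(e(p))$. Here $m\ge0$, the point $e(p)$ is extreme in $\Delta$, and $\ell\in\Delta^+$ is the only ingredient depending on $F$. Near a generic point $\sqrt m$ and $e$ are analytic, $m$ is positive or identically zero, and $e$ is constant or has a nonzero differential. If $m\equiv0$ or $e$ is constant, the function is the square of a multiple of $\sqrt m$.

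In the remaining case we use that all but finitely many extreme points of $\Delta$ lie inside analytic boundary arcs of nonzero curvature. Hence, near a generic point and in suitable affine coordinates, $e(p)=(t(p),g(t(p)))$. The function $t$ is nonconstant with $|t(p)|\le1/2$, and $\{(t,g(t)):|t|\le1\}$ is an analytic arc of $\partial\Delta$ with $g''>0$.

The convex hull of this arc is cut out by its tangents and its chord. So, along the arc, $\ell$ is a finite nonnegative combination of the constant 1, the affine function defining the chord, and the functions

$$g(t)-g(\tau)-g'(\tau)(t-\tau)=(t-\tau)^2G(t,\tau),\qquad|\tau|\le1,$$

where $G$ is positive and analytic. The first two functions have analytic square roots for $|t|\le1/2$. The functions $\sqrt{m(p)G(t(p),\tau)}\,(t(p)-\tau)$, $|\tau|\le1$, form a compact family not containing zero. This gives the required tame family. □

**Lemma 1.** *Let $\mathcal G$ be tame on a ball $\mathcal B$ with center $p_0$. For small $\epsilon>0$ let $G_\epsilon$ be a finite sum of squares of members of $\mathcal G$, with $\max_{\mathcal B}G_\epsilon=O(\epsilon^{-N})$ for some $N$. Let $\gamma(\epsilon,z)$ be smooth near $(0,0)\in\mathbf R\times\mathbf R^k$, with $\gamma(0,0)=p_0$. If $G_\epsilon(\gamma(\epsilon,\epsilon x))$ converges pointwise to a polynomial $P(x)$ as $\epsilon\to0$, then $P$ is SOS.*

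*Proof.* Fix $d$ with $2d+2>N$, and write $G_\epsilon=\sum_ig_i^2$. By tameness,

$$\sum_i\|g_i\|_{C^{d+1}}^2\le M_{d+1}^2\int_{\mathcal B}G_\epsilon=O(\epsilon^{-N}).$$

Let $\pi_i$ be the Taylor polynomial of degree $d$, at $x=0$, of $g_i(\gamma(\epsilon,\epsilon x))$. For $|x|\le1$,

$$\sum_i\big(g_i(\gamma(\epsilon,\epsilon x))-\pi_i(x)\big)^2=O(\epsilon^{2d+2-N})\to0 .$$

By the triangle inequality, $\sum_i\pi_i^2\to P$ on the unit ball. These polynomials have degree at most $2d$, so their limit is SOS. □

### *3.2. Magnifying a curved set*

A set with many extreme points has a projection which, after magnification, is close to a paraboloid.

**Lemma 2.** *Let $V$ be definable and $\delta(V)\ge k\ge1$. There is a definable map $\eta(\cdot):Y\to V$ on a nonempty open set $Y\subset\mathbf R^k$ with the following property. For every $y_0\in Y$ there exist a constant $M$, an invertible matrix $J$, an analytic germ $\bar g(x)=|x|^2+O(|x|^3)$ and, for $0<\sigma\le1$, affine maps*

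$$z=z_\sigma(\eta)\in\mathbf R^k,\qquad w=w_\sigma(\eta)\in\mathbf R$$

*with coefficients $O(\sigma^{-2})$, such that*

$$|z|^2\le Mw,\qquad|z|^2\le w+M\sigma w^{3/2}\qquad\text{on }V, \tag{3}$$

*and, whenever $|\sigma x|$ is small,*

$$z=x,\qquad w=\sigma^{-2}\bar g(\sigma x)\qquad\text{at the point }\eta(y_0+\sigma Jx). \tag{4}$$

*Proof.* Let $\Xi$ be a dense open definable set on which $h_V$ is analytic. The closed convex hull of $\nabla h_V(\Xi)$ has the same support function as $V$. Hence the closure of $\nabla h_V(\Xi)$ contains all extreme points of $V$, and $\nabla^2h_V(\xi_0)$ has rank at least $k$ at some $\xi_0\in\Xi$.

Choose independent vectors $e_1,\dots,e_k$ on whose span this Hessian is positive definite. Put $y_i=\langle e_i,\eta\rangle$ and $t=-\langle\xi_0,\eta\rangle$. The function

$$\varphi(p)=h_V\Big(\xi_0+\sum_ip_ie_i\Big)=\max_V\,[\langle p,y\rangle-t]$$

is analytic and strongly convex on a small ball around $0$. Its gradient maps this ball diffeomorphically onto an open set $Y$; let $p(y)$ be the inverse. Set

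$$\eta(y)=\nabla h_V\Big(\xi_0+\sum_ip_i(y)e_i\Big),\qquad g(y)=\langle p(y),y\rangle-\varphi(p(y)).$$

Then $\nabla^2g\succ0$, the point $\eta(y)$ has coordinates $(y,g(y))$, and $t\ge g(y)$ at all points of $V$ with $y\in Y$.

Given $y_0$, choose $J$ with $J'\nabla^2g(y_0)J=2I$, and let

$$\bar z=J^{-1}(y-y_0),\qquad\bar w=t-g(y_0)-\langle\nabla g(y_0),y-y_0\rangle .$$

In these coordinates the graph of $g$ becomes $\bar w=\bar g(\bar z)=|\bar z|^2+O(|\bar z|^3)$. For a small $r>0$, the points of $V$ with $|\bar z|\le r$ satisfy $\bar w\ge\bar g(\bar z)\ge|\bar z|^2/2$. By convexity, the other points satisfy $\bar w\ge r^2/2$. Since $V$ is bounded, these facts give (3) for $(\bar z,\bar w)$ and $\sigma=1$. It remains to put $z=\bar z/\sigma$ and $w=\bar w/\sigma^2$. □

### *3.3. The quartic model*

Call a quartic polynomial $P$ *strictly positive* if $P(x)\ge c(1+|x|^4)$ for some $c>0$. Among quartic polynomials, being strictly positive and not SOS is an open condition.

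If $h_U$ is analytic near $\xi_0$, we put $\zeta_0=\nabla h_U(\xi_0)$ and write

$$f(v)=h_U(\xi_0+v)-\langle\xi_0+v,\zeta_0\rangle=f_2(v)+f_3(v)+O(|v|^4), \tag{5}$$

with $f_j$ homogeneous of degree $j$. Since $f\ge0$, the form $f_2$ is positive semidefinite, and $f_3$ vanishes on its kernel.

**Proposition 3.** *Let $\mathcal P(U,V)$ be representable, $U\subset\mathbf R^n$, and $\delta(V)\ge k\ge1$. Then the following holds for a dense set of points $\xi_0$. Let $T:\mathbf R^k\to\mathbf R^n$ be linear with $f_2(Tx)\equiv|x|^2$, let $q$ be a polynomial of degree at most two, and let*

$$P(x)=|x|^4-f_3(Tx)+q(x) \tag{6}$$

*be strictly positive. Then $P$ is SOS.*

*Proof.* Apply Proposition 2 to the map $(\xi,y)\mapsto(\nabla h_U(\xi),\eta(y))$, where $\xi$ ranges over a dense open definable set on which $h_U$ is analytic and $\eta(\cdot)$ comes from Lemma 2. Let $(\xi_0,y_0)$ be one of the resulting centers. The points $\xi_0$ obtained in this way are dense.

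$1^\circ$. *Construction.* Write $q=q_0+q_1+q_2$ in homogeneous parts, with $q_2(x)=x'Qx$. Put $T_\epsilon=T(I-\epsilon^2Q)^{1/2}$, so that

$$f_2(T_\epsilon z)=|z|^2-\epsilon^2q_2(z).$$

Let $z,w$ be the affine maps of Lemma 2 with $\sigma=\epsilon^2$. The function

$$F_\epsilon(\zeta,\eta)=w+\epsilon^4q_0+\epsilon^3q_1(z)-\epsilon^{-2}\big\langle(1+w)\xi_0+\epsilon T_\epsilon z,\ \zeta-\zeta_0\big\rangle$$

is bi-affine, with coefficients bounded by a power of $1/\epsilon$. Its minimum over $\zeta\in U$ is

$$\Phi_\epsilon(\eta)=w+\epsilon^4q_0+\epsilon^3q_1(z)-\epsilon^{-2}(1+w)f\Big(\frac{\epsilon T_\epsilon z}{1+w}\Big).$$

$2^\circ$. *$F_\epsilon\in\mathcal P(U,V)$ for small $\epsilon$.* By (3), $z/(1+w)$ is bounded on $V$ uniformly in $\epsilon$. So (5) gives, uniformly on $V$,

$$(1+w)\Phi_\epsilon=w+w^2-|z|^2+(1+w)\big(\epsilon^4q_0+\epsilon^3q_1(z)\big)+\epsilon^2q_2(z)-\frac{\epsilon f_3(T_\epsilon z)}{1+w}+O(\epsilon^2w^2).$$

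Put $D=\epsilon^4+w^2$ and

$$R_\epsilon(z)=\epsilon^4P(z/\epsilon)-|z|^4=\epsilon^4q_0+\epsilon^3q_1(z)+\epsilon^2q_2(z)-\epsilon f_3(Tz).$$

We have $|z|=O(w^{1/2})$, and $\epsilon^{4-j}w^{j/2}\le D$ for $0\le j\le4$. Hence each of $\epsilon^4w$, $\epsilon^3w^{3/2}$, $\epsilon w^{5/2}/(1+w)$ and $\epsilon^2w^2$ is $O(\epsilon D)$, and

$$(1+w)\Phi_\epsilon=(w-|z|^2)+w^2+R_\epsilon(z)+O(\epsilon D). \tag{7}$$

By (3), $w-|z|^2\ge-M\epsilon^2w^{3/2}\ge-M\epsilon D$. It remains to bound $w^2+R_\epsilon(z)$ from below by a fixed positive multiple of $D$.

If $w\ge1$, then $R_\epsilon(z)=O(\epsilon w^2)$, so $w^2+R_\epsilon(z)\ge D/4$ for small $\epsilon$. If $w\le1$, then $|z|^2\le(1+M\epsilon^2)w$. Taking $c\in(0,1)$ with $P\ge c(1+|x|^4)$, we get for small $\epsilon$

$$w^2+R_\epsilon(z)\ge w^2-(1-c)|z|^4+c\epsilon^4\ge cD/2 .$$

Thus $\Phi_\epsilon\ge0$ on $V$.

$3^\circ$. *Passing to the limit.* The function $\hat w(\epsilon,z)=\epsilon^{-4}\bar g(\epsilon^2z)$ extends analytically to $\epsilon=0$. Therefore

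$$\gamma(\epsilon,z)=\Big(\xi_0+\frac{\epsilon T_\epsilon z}{1+\hat w(\epsilon,z)},\ \ y_0+\epsilon^2Jz\Big)$$

is smooth near $(0,0)$. Consider the point of $U\times V$ with parameter $\gamma(\epsilon,\epsilon x)$. By (4), at this point $z=\epsilon x$ and $w=\epsilon^2|x|^2+O(\epsilon^5)$, and its first component minimizes $F_\epsilon$ over $U$. By (7), the value of $\epsilon^{-4}F_\epsilon$ there tends to $P(x)$. Proposition 2 and Lemma 1 show that $P$ is SOS. □

### *3.4. Cubic forms of large rank*

We now show that (6) can be strictly positive without being SOS whenever $f_3$ has large slice rank. We start with a single example.

**Lemma 3.** *There is a strictly positive quartic $P^*$ on $\mathbf R^5$ with leading form $|x|^4$ which is not SOS.*

*Proof.* For $y\in\mathbf R^3$ let $s=y_1+y_2+y_3$. Let $y^\circ\in\mathbf R^2$ be the projection of $y$ onto the plane $s=0$, in orthonormal coordinates. The polynomial $R(y)=\mathrm{CL}(y,1-s/2)$ is nonnegative and not SOS, because its homogenization is linearly equivalent to $\mathrm{CL}$. Its leading form is

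$$\frac{s^4}{16}+\Big(\frac{s^2}3-\frac{|y^\circ|^2}2\Big)^2=Q_0(y)^2-\frac34s^2|y^\circ|^2,\qquad Q_0(y)=\frac5{12}s^2+\frac12|y^\circ|^2 .$$

For $u\in\mathbf R^2$ and $\tau\ge0$ set

$$P_\tau(y,u)=R(y)+\Big|u-\tfrac{\sqrt3}2\,s\,y^\circ\Big|^2+2\tau Q_0(y)|u|^2+\tau^2|u|^4+\tau .$$

Its leading form is $(Q_0(y)+\tau|u|^2)^2$, and it is strictly positive for $\tau>0$. The substitution $u=\frac{\sqrt3}2sy^\circ$ shows that $P_0$ is not SOS. Hence neither is $P_\tau$ for small $\tau>0$. A linear change of variables completes the proof. □

The next proposition is a real version, compatible with a given quadratic form, of the principle that forms of large rank restrict to all forms in few variables; compare [5, 16]. Its first step is a variant of the classical comparison between the rank of a cubic and its singular locus [9].

**Proposition 4.** *Let $f_2$ be a positive semidefinite quadratic form on $\mathbf R^n$, and let $f_3$ be a cubic form of slice rank at least $50$ which vanishes on $\ker f_2$. Then there exist a linear map $T:\mathbf R^5\to\mathbf R^n$ with $f_2(Tx)\equiv|x|^2$ and a polynomial $q$ of degree at most two such that* (6) *is strictly positive and not SOS.*

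*Proof.* Let $C$ be the symmetric trilinear form with $C(v,v,v)=f_3(v)$.

$1^\circ$. *Every nonempty fiber of $v\mapsto C(v,v,\cdot)$ has codimension at least $50$.* Along a smooth curve $v(\tau)$ in a fiber, two differentiations give

$$C(v,\dot v,\cdot)=0,\qquad C(\dot v,\dot v,\cdot)+C(v,\ddot v,\cdot)=0 .$$

Evaluating the second identity at $\dot v$ and using the first, we get $f_3(\dot v)=0$. So $f_3$ vanishes on the tangent spaces of every manifold contained in the fiber, and the claim follows.

$2^\circ$. Let $e_1,\dots,e_5$ be the columns of $T\in\mathbf R^{n\times5}$. Consider three semialgebraic sets:

- $Z$, where $f_3\circ T=0$;
- $Z_1$, where the 15 linear forms $C(e_i,e_j,\cdot)$, $i\le j$, are linearly dependent;
- $Z_2$, where $f_2\circ T$ is degenerate.

The cone $Z$ is defined by 35 homogeneous cubic equations. By the Borsuk–Ulam theorem it contains a nonzero point of every 36-dimensional subspace. Hence $\operatorname{codim}Z\le35$.

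Fix a nonzero symmetric $5\times5$ matrix $(a_{ij})$ and consider the equation $\sum a_{ij}C(e_i,e_j,\cdot)=0$. After a change of basis in $\mathbf R^5$, the matrix is diagonal with $a_{11}\ne0$. For fixed $e_2,\dots,e_5$ the equation confines $e_1$ to a fiber from $1^\circ$, so its solution set has codimension at least 50. Up to scaling the matrix has 14 parameters. Thus $\operatorname{codim}Z_1\ge36$.

Finally, $\ker f_2$ has codimension at least 50. The condition $T\in Z_2$ means that $T$ maps some line of $\mathbf R^5$ into $\ker f_2$. Thus $\operatorname{codim}Z_2\ge46$.

Consequently there is $T_0\in Z\setminus(Z_1\cup Z_2)$.

$3^\circ$. The differential of $T\mapsto f_3\circ T$ at $T_0$ sends a matrix with columns $s_1,\dots,s_5$ to the cubic form

$$3\sum_{i,j,l}C(e_i,e_j,s_l)\,x_ix_jx_l .$$

It is surjective because $T_0\notin Z_1$. Write $P^*=|x|^4+P_3^*+P^*_{\le2}$ according to degrees. By the Implicit Function Theorem, there are $T_\tau\to T_0$, as $\tau\downarrow0$, with $f_3\circ T_\tau=-\tau P_3^*$.

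Since $T_0\notin Z_2$, we may have chosen the basis of $\mathbf R^5$ so that $f_2(T_0x)=|x|^2$. Then

$$f_2(T_\tau x)^2-\tau^{-1}f_3(T_\tau x)+P^*_{\le2}(x)\ \longrightarrow\ P^*(x).$$

For small $\tau>0$ the left hand side is therefore strictly positive and not SOS. After a linear change of variables it reads

$$\widetilde P(x)=|x|^4-\tau^{-1}f_3(Tx)+\widetilde q(x),\qquad f_2(Tx)=|x|^2,\quad\deg\widetilde q\le2 .$$

The polynomial $\tau^4\widetilde P(x/\tau)$ has the form (6). □

### *3.5. From cubic rank to multipliers*

Small cubic rank is a condition at individual points. We next turn it into a description of the worst-case scenarios.

**Proposition 5.** *If $U\subset\mathbf R^n$ is definable and $\rho(U)\le s$, then $\mu(U)\le(5s^2+9s)/2$.*

*Proof.* We may assume $n>s$, since always $\mu(U)\le n$. All choices below are made definably in $\xi$, and we restrict $\xi$ to a dense open definable set on which they are analytic.

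Let $H(\xi)=\nabla^2h_U(\xi)$, and let $E(\xi)$ be a subspace of codimension $s$ on which $D^3h_U(\xi)$ vanishes. Equip $\mathbf R^{2n}$ with the symplectic form

$$\mathcal J((x,p),(\tilde x,\tilde p))=\langle x,\tilde p\rangle-\langle p,\tilde x\rangle .$$

For a vector field $y$ with values in $E$ put $\hat y=(y,Hy)$. These vectors form an isotropic subspace $\widehat E(\xi)$. With $\widehat E^\perp$ its symplectic complement, $W=\widehat E^\perp/\widehat E$ is a symplectic space of dimension $2s$. Our plan is to extend $\widehat E(\xi)$ to a Lagrangian subspace which depends on few parameters.

$1^\circ$. For fields $y,\tilde y$ in $E$ and any field $v$, direct differentiation gives

$$\mathcal J(\hat{\tilde y},\partial_v\hat y)=D^3h_U(v,y,\tilde y). \tag{8}$$

So for $v\in E$ the vector $\partial_v\hat y$ lies in $\widehat E^\perp$. Its class $A_vy\in W$ depends, bilinearly, only on the values of $v$ and $y$ at the given point.

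For fields $v,\tilde v,y$ in $E$, differentiate the identity $\mathcal J(\hat y,\partial_{\tilde v}\hat y)=0$ along $v$ and antisymmetrize in $v,\tilde v$. In view of (8), the result is

$$2\mathcal J(A_vy,A_{\tilde v}y)=-D^3h_U([v,\tilde v],y,y), \tag{9}$$

where $[v,\tilde v]$ is the Lie bracket.

$2^\circ$. Fix $\xi$. The quadratic forms $y\mapsto D^3h_U(u,y,y)$ on $E$, $u\in\mathbf R^n$, form a space of dimension at most $s$, since they vanish for $u\in E$. Choose $y_1,\dots,y_s\in E$ such that only the zero form of this space vanishes at all of them. The subspace

$$E_1=\{v\in E:\ A_vy_j=0,\ j=1,\dots,s\}$$

has codimension at most $2s^2$ in $E$. By (9), the subspace $\{A_vy:v\in E_1\}$ is isotropic for every $y\in E$.

Choose $y_*$ for which this subspace has the largest dimension, and call the subspace $L$. Since $\dim L\le s$, the subspace $E_2=\{v\in E_1:A_vy_*=0\}$ has codimension at most $s$ in $E_1$. Moreover,

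$$A_vy\in L\qquad\forall(v\in E_2,\ y\in E). \tag{10}$$

Otherwise $y_*+\tau y$ would give a subspace of larger dimension for small $\tau\neq0$. (This is Flanders' argument [13].)

$3^\circ$. Extend $L$ to a Lagrangian subspace of $W$, and let $\Lambda(\xi)\supset\widehat E(\xi)$ be its preimage, a Lagrangian subspace of $\mathbf R^{2n}$. The derivative of $\Lambda(\cdot)$ along $v$ is identified with the symmetric form $(e,\tilde e)\mapsto\mathcal J(e,\partial_v\tilde e)$ on $\Lambda$. By (10), for $v\in E_2$ the kernel of this form contains $\widehat E$. The form then descends to the $s$-dimensional space $\Lambda/\widehat E$. Hence the map $\xi\mapsto\Lambda(\xi)$ has rank at most

$$r_0=s+2s^2+s+s(s+1)/2 .$$

$4^\circ$. Let $N=\{p:(0,p)\in\Lambda\}$. The projection of $\Lambda$ onto the first factor is the Euclidean complement $N^\perp$. It contains $E$, so $\dim N\le s$. There is a unique symmetric matrix $B$ with range in $N^\perp$ such that

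$$\Lambda=\{(x,Bx+p):\ x\in N^\perp,\ p\in N\}.$$

As $B$ is a definable function of $\Lambda$, the map $\xi\mapsto B(\xi)$ has rank at most $r_0$. The inclusion $\widehat E\subset\Lambda$ gives $(H-B)E\subset N$, whence $\operatorname{rank}(H-B)\le2s$.

Put $a(\xi)=\nabla h_U(\xi)-B(\xi)\xi$. On the kernel of $dB$ we have $da=H-B$. Thus $\xi\mapsto(a(\xi),B(\xi))$ has rank at most $r_0+2s=(5s^2+9s)/2$. Its image is the required set $\Theta$. □

### *3.6. Summary*

**Theorem 1.** *Let $U,V$ be nonempty compact convex sets for which $\mathcal P(U,V)$ is representable. Then $U$ and $V$ are definable, and at least one of the following holds:*

(A′) $\delta(U)\le4$;

(B′) $\delta(V)\le4$;

(S′) $\rho(U),\rho(V)\le49$, *and consequently* $\mu(U),\mu(V)\le6223$.

*Proof.* Definability follows from Proposition 1. Let $\delta(V)\ge5$. By Propositions 3 and 4 with $k=5$, the slice rank of $D^3h_U(\xi_0)=6f_3$ is at most 49 on a dense set of points. Hence $\rho(U)\le49$, and Proposition 5 gives $\mu(U)\le6223$. By symmetry, $\delta(U)\ge5$ implies the same bounds for $V$. □

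We have not tried to optimize the constants. They depend neither on the dimensions of the sets nor on the size of the reformulation.

To apply the theorem, note that a diagonal cubic $\sum_{i=1}^nc_iv_i^3$ with all $c_i\ne0$ has slice rank at least $n/2$. Indeed, suppose it equals $\sum_{j=1}^s\ell_jq_j$ with $\ell_j$ linear and $q_j$ quadratic. Every common complex zero of these $2s$ forms is a critical point of the cubic, hence is the origin. Thus $2s\ge n$.

*Example 1: norm constraints under norm-bounded uncertainty.* Consider

$$\|a+A\zeta\|_q\le b+\langle c,\zeta\rangle\qquad\forall\zeta:\ \|\zeta\|_p\le1,$$

in the variables $a,A,b,c$, where $A$ is $m\times n$ and $m,n\ge101$. *The solution set is representable if and only if $p\in\{1,\infty\}$, or $q\in\{1,\infty\}$, or $p=q=2$.*

Sufficiency follows from Proposition 1 and [15]. For $1<p,q<\infty$, both (A′) and (B′) fail. If $1<r<\infty$ and $r\ne2$, then at a point with nonzero coordinates the third derivative of $\|\cdot\|_r$ agrees, on the kernel of the first derivative, with a diagonal cubic with nonzero coefficients. In dimension at least 101 its slice rank therefore exceeds 49. So (S′) fails unless $p=q=2$.

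*Example 2: linear matrix inequalities.* Let $K$ be the semidefinite cone of order $m\ge100$. Then $V$ can be taken to be the set of positive semidefinite matrices of unit trace, $h_V=\lambda_{\max}$, and $\delta(V)=m-1$. Perturb $\mathrm{Diag}(1,0,\dots,0)$ by the matrix with entries $X_{1i}=X_{i1}=X_{ii}=v_i$, $i\ge2$, and zeros elsewhere. The largest eigenvalue satisfies

$$\lambda=1+\sum_i\frac{v_i^2}{\lambda-v_i}=1+\sum_iv_i^2+\sum_iv_i^3+O(|v|^4).$$

Hence $\rho(V)\ge(m-1)/2>49$, and (1) has no reformulation for any $U$ with $\delta(U)\ge5$.

*Remark 1.* When $U$ is a disc and $K$ is a semidefinite cone, (1) does have a reformulation, since nonnegative biquadratic forms on $\mathbf R^2\times\mathbf R^m$ are SOS [7]. So the bound 4 in (A′) and (B′) cannot be replaced by 0.

## 4. Application: the two generic situations

We now show that the special cases disappear for classes of problems. For the maps $z,w$ of Lemma 2 put

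$$X(z,w)=\frac{(2z,\ 1-w)}{1+w}\in\mathbf R^{k+1},\qquad\text{so that}\quad|X|^2=1+\frac{4(|z|^2-w)}{(1+w)^2}.$$

This map sends the paraboloid $w=|z|^2$ onto the unit sphere minus a point. By (3),

$$|X|^2\le1+4M\sigma\qquad\text{on }V. \tag{11}$$

If $\ell$ is affine, then $(1+w)\ell(X)$ is affine in $(z,w)$, and all affine functions of $(z,w)$ arise in this way.

### *4.1. Block uncertainty*

**Theorem 2.** *Let $V$ be definable with $\delta(V)\ge2$. Let $U=U_1\times\dots\times U_L$, where at least $100$ of the compact convex sets $U_\ell$ are not polytopes. Then $\mathcal P(U,V)$ is not representable.*

*Proof.* Suppose the contrary. By Proposition 1 we may assume that $L=100$ and that all blocks are definable with $\delta(U_\ell)\ge1$.

$1^\circ$. *A family of functions on the sphere.* Use $z\in\mathbf R^2$ as a coordinate on the unit sphere of $\mathbf R^3$, through $X(z,|z|^2)$. Let $a$ range over the affine functions which are positive on the closed unit ball.

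The Taylor polynomials of degree 8, at $z=0$, of the functions $1/a$ span the entire 45-dimensional space of such polynomials. Indeed, differentiating $1/(1-\tau\langle e,X\rangle)$ in $\tau$ at $0$ shows that the span contains the Taylor polynomials of all powers $\langle e,X\rangle^j$. It thus contains those of all polynomials in $X$, and $X_1,X_2$ are local coordinates.

Select 45 functions $a$ which suffice. Add the five functions

$$\tfrac12(1+X_3)+\tfrac i2(1-X_3)=\frac{1+i|z|^2}{1+|z|^2},\qquad i=1,\dots,5 .$$

Let $\mathcal F$ be the span of the 50 reciprocals. By partial fractions, $\mathcal F$ contains

$$\phi_*=\frac{|z|^8}{\prod_{i=2}^5(1+i|z|^2)},$$

which is positive on the whole sphere except at $z=0$.

For large $\kappa$ the polynomial $P=1+|z|^8+\kappa\,\mathrm{Mo}(z)$ is not SOS. Let $P_j$, $j\le6$, be its homogeneous parts, and choose $\phi_j\in\mathcal F$ with $\phi_j=P_j(z)+O(|z|^9)$. Then, uniformly in $0<\epsilon\le1$ and $|z|\le1$,

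$$\phi^\epsilon:=\phi_*+\sum_{j=0}^6\epsilon^{8-j}\phi_j=\epsilon^8P(z/\epsilon)+O(|z|^9). \tag{12}$$

Since $\epsilon^8P(z/\epsilon)\ge\epsilon^8+|z|^8$, the function $\phi^\epsilon$ is positive in a fixed neighborhood of $z=0$. For small $\epsilon$ it is positive on the rest of the sphere too.

$2^\circ$. *A concave extension.* Fix one of our functions $a$ and a real $t$, and homogenize with a variable $X_0$. The form $X_0^2-|X|^2$ is negative definite on the three-dimensional space $\{a=0\}$. Hence, for some $\tau$, the form $tX_0^2+\tau(X_0^2-|X|^2)$ is negative semidefinite and singular on this space. It then equals $ca-b^2-\tilde b^2$ for some linear forms $c,b,\tilde b$. On the sphere this reads

$$t/a=c-(b^2+\tilde b^2)/a .$$

Let $a_1,\dots,a_{100}$ list each of our 50 functions twice. We conclude that every $\phi\in\mathcal F$ is the restriction to the sphere of

$$c(X)-\sum_{\ell=1}^{100}\frac{b_\ell(X)^2}{a_\ell(X)} \tag{13}$$

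for some affine $c,b_\ell$. The function (13) is concave on the unit ball. If $\phi>0$ on the sphere, then (13) is bounded below by a positive constant on a slightly larger ball.

$3^\circ$. *Realization by bi-affine functions.* Fix a positive $\phi\in\mathcal F$. Apply Lemma 2 to $V$ with $k=2$ and to every $U_\ell$ with $k=1$. Choose the base points by applying Proposition 2 to the product of these parameterizations. Denote the resulting affine maps, with a common $\sigma$, by $(z,w)$ on $V$ and by $(x_\ell,v_\ell)$ on $U_\ell$. The function

$$F_\sigma=(1+w)\Big[c(X)+\sum_\ell\big(a_\ell(X)v_\ell-2b_\ell(X)x_\ell\big)\Big],\qquad X=X(z,w),$$

is bi-affine. For $\beta$ in a bounded set, (3) gives

$$v_\ell-2\beta x_\ell\ge-\beta^2-O(\sigma)\qquad\text{on }U_\ell .$$

Indeed, the left hand side is nonnegative if $v_\ell\ge4M\beta^2$, and otherwise $v_\ell\ge x_\ell^2-O(\sigma)$. Taking $\beta=b_\ell(X)/a_\ell(X)$ and using (11) and $2^\circ$, we see that $F_\sigma\in\mathcal P(U,V)$ for small $\sigma$.

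By (4) and Lemma 1, with $\epsilon=\sigma$ and an affine $\gamma$, the polynomial

$$(1+|z|^2)\Big[c+\sum_\ell(a_\ell x_\ell^2-2b_\ell x_\ell)\Big]$$

in $(z,x)$ is SOS. Here $a_\ell,b_\ell,c$ are evaluated at $X(z,|z|^2)$, so the degree is at most four.

Substitute $x_\ell=b_\ell/a_\ell$. It follows that $(1+|z|^2)\phi$ is a sum of squares of quadratic polynomials in the functions $z_1$, $z_2$, $1/a_\ell$, $X_i/a_\ell$. These polynomials form a finite-dimensional space of smooth functions of $z$ *which does not depend on $\phi$*.

$4^\circ$. Apply Lemma 1 to this space and to $G_\epsilon=\epsilon^{-8}(1+|z|^2)\phi^\epsilon$. By (12), $G_\epsilon(\epsilon x)\to P(x)$. So $P$ is SOS, a contradiction. □

The constraint associated with $V\times\widetilde V$ is $h_V(v)+h_{\widetilde V}(\tilde v)\le t$. Products on the side of $V$ thus correspond to adding terms in a constraint, while products on the side of $U$ correspond to independent blocks of data.

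**Corollary 1.** *Let $\mathfrak U$ and $\mathfrak V$ be classes of nonempty representable compact convex sets, each closed under direct products. The cone $\mathcal P(U,V)$ is representable for all $U\in\mathfrak U$, $V\in\mathfrak V$ if and only if $\mathfrak U$ consists of polytopes or $\mathfrak V$ consists of polytopes.*

*Proof.* Sufficiency is Proposition 1(ii). If $U\in\mathfrak U$ and $V\in\mathfrak V$ are not polytopes, then $\delta(V\times V)\ge2$, and $\mathcal P(U^{100},V\times V)$ is not representable by Theorem 2. □

### *4.2. A single test set*

Let $\nu(u)$ be the vector of the 15 quartic monomials in $u\in\mathbf R^3$, and put

$$U_*=\mathrm{Conv}\{\nu(u):|u|=1\}.$$

Affine functions on $U_*$ are ternary quartic forms restricted to the sphere. By Hilbert's theorem [18] the nonnegative ones are SOS, so $U_*$ is representable by Section 2.2.

**Theorem 3.** *For a nonempty compact convex set $V$, the cone $\mathcal P(U_*,V)$ is representable if and only if $V$ is a polytope. Consequently:*

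(i) *for a fixed cone $K$, the solution set of* (1) *is representable for all representable $U$ if and only if $K$ is polyhedral;*

(ii) *for a fixed $U$, it is representable for all representable cones $K$ if and only if $U$ is a polytope.*

*Proof.* By Proposition 1 and the symmetry of $\mathcal P$, it suffices to derive a contradiction from the assumptions that $\mathcal P(U_*,V)$ is representable and $\delta(V)\ge1$.

For a small $\tau>0$, the polynomial

$$P(x,z)=\mathrm{CL}(x_1,x_2,z,1)+\tau(1+z^2)(1+|x|^2)^2,\qquad x\in\mathbf R^2,\ z\in\mathbf R,$$

is not SOS. It can be written as $\alpha_0(1,x)+\alpha_1(1,x)z+\alpha_2(1,x)z^2$ with ternary quartic forms $\alpha_j$. Put

$$S(u,z,w)=\alpha_0(u)+\alpha_1(u)z+\alpha_2(u)w .$$

For $|u|=1$, the ratio $S/(1+w)$ is an affine function of $X(z,w)\in\mathbf R^2$ which is at least $\tau$ on the unit circle. It is therefore nonnegative on a slightly larger disc, independent of $u$.

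Let $(z,w)$ be the maps of Lemma 2 for $V$ with $k=1$. By (11) and homogeneity, for small $\sigma$ we have $S(u,z,w)\ge0$ on $V$ for all $u\in\mathbf R^3$.

Apply Proposition 2 to the map

$$(x,y)\mapsto\big(\nu(1,x)/(1+|x|^2)^2,\ \eta(y)\big),$$

and take one of the resulting centers $(x_0,y_0)$ as the base point. Write $u=(u_0,\bar u)\in\mathbf R\times\mathbf R^2$. The expression

$$S\big((u_0,(\bar u-u_0x_0)/\sigma),\,z,\,w\big)$$

is a quartic form in $u$ and is affine in $\eta$. For small $\sigma$ it defines an element of $\mathcal P(U_*,V)$, with coefficients bounded by a power of $1/\sigma$. By (4), its value at the parameter $(x_0+\sigma x,\ y_0+\sigma Jz)$ tends to $P(x,z)/(1+|x_0|^2)^2$. By Lemma 1, $P$ is SOS, a contradiction. □

What remains open is the exact list of the special cases within (A′), (B′) and (S′). In particular, we do not know whether a smooth strictly convex body of revolution of large dimension, other than an ellipsoid, can have a representable robust counterpart against all Lorentz cones.
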